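# RANDOM STEPLENGTHS ACCELERATE THE SUBSPACE SEARCH METHOD FOR A CLASS OF LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei's subspace search method for least squares problems with sign constraints solves $l$ block subproblems in parallel and damps the resulting direction by a steplength below $1/(l-1)$. With any constant steplength it can need a number of iterations proportional to $l$. We give a random sequence of steplengths for which the same method reduces the expected objective error by a factor $\varepsilon$ in $O(l^{0.78}\mu^{-1}\log(2/\varepsilon))$ iterations, where $\mu>0$ is a Hoffman constant of the problem. No momentum is used, the iterates are feasible, and no rank condition is needed. The exponent is smaller than the exponent $0.7864\ldots$ of the silver schedule. The same construction gives gradient descent the expected rate $O(N^{-1.282})$ on smooth convex functions that have a minimizer.

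*Key words:* Subspace search method, Least squares problem, Random steplengths, Convergence rate.

## 1. Introduction

We study the problem

$$\min\ r(x,y)=\tfrac12\|Ax+By-b\|^2\quad \text{s.t.}\ \ x\ge0, \tag{1.1}$$

where the real matrices $A,B$ and the vector $b$ are given. It includes nonnegative least squares and the primal-dual formulation of linear programming.

Wei [14] divides the variables into $l\ge2$ blocks, minimizes over each block separately, and moves toward the block minimizers with a fixed steplength $\alpha<1/(l-1)$. Theorem 3.4 of that paper says that the block corrections to the residual tend to zero and that accumulation points solve (1.1). It gives no rate. Linear rates follow from the error bound theory of Luo and Tseng [10], and related parallel methods are analyzed in [12]. The resulting iteration bounds grow linearly with $l$ in the worst case.

Momentum reduces this dependence to $l^{1/2}$ [4, 6], but it changes the iteration. Much recent work asks what steplengths alone can achieve. For unconstrained quadratics the exponent $1/2$ is attained by Chebyshev steps [15] and by random steps [9]. For general smooth convex functions, the silver schedules of Altschuler and Parrilo [1, 2] give the rate $N^{-1.2715\ldots}$ and the exponent $1/\log_2(1+\sqrt2)=0.7864\ldots$ in the condition number. Those authors conjectured that this is optimal for deterministic predetermined steps. (We recall that nearly matching lower bounds were announced by Ye and Liu in 2026. We have not checked them and do not use them.)

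The silver exponent was extended to the proximal gradient method by Bok and Altschuler [5] and to the relaxed proximal point method in [13]. Neither result covers Wei's method, whose undamped step can be expansive. Random steps give full asymptotic acceleration for separable functions [3], and that paper leaves the nonseparable case open.

In this paper we change only the steplengths in Wei's method and lower its exponent in $l$ from $1$ to $0.78$. Rescaling the residual in the subproblems gives the same exponent in the condition number. To our knowledge, no exponent below the silver one was known for steplength-only methods, either on (1.1) or on general smooth convex functions. Our bounds hold in expectation, their constants are large, and they do not reach the exponent $1/2$ of momentum methods.

Recursive schedules are due to [1, 2], and the quantity we propagate is adapted from the composition theories of Grimmer, Shu and Wang [7] and Zhang and Jiang [16]. The new ingredients are an identity that compares two alternative continuations of one run, and its use with an indefinite quadratic form.

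Section 2 derives the algorithm and Section 3 proves its convergence. Section 4 treats the rescaled algorithm and gradient descent.

## 2. Derivation of the Algorithm

Write $w=(x,y)=(w_1,\dots,w_l)$ and $(A,B)=(M_1,\dots,M_l)$. Let $W_i$ be the feasible set of $w_i$, which is an orthant or a whole space. Put

$$z_i=M_iw_i,\qquad K=\prod_i M_iW_i\ \subset\ H=\prod_i\operatorname{range}M_i,\qquad f(z)=\tfrac12\Big\|\sum_i z_i-b\Big\|^2,$$

with $\|z\|^2=\sum_i\|z_i\|^2$. Problem (1.1) amounts to minimizing $f$ over the polyhedral cone $K$. The minimum $f^*$ is attained, and the solution set is $Z^*=\{z\in K:\sum_i z_i=b^*\}$ for a unique vector $b^*$.

Fix $L\ge1$ and $\mu\in(0,1]$ such that

$$\Big\|\sum_i v_i\Big\|^2\le L\|v\|^2\quad(v\in H),\qquad \mu\operatorname{dist}(z,Z^*)^2\le\Big\|\sum_i z_i-b^*\Big\|^2\quad(z\in K). \tag{2.1}$$

The choice $L=l$ is always valid. Hoffman's theorem [8] states that the distance to a nonempty polyhedron $\{v:Cv\le c\}$ is at most a constant, depending only on $C$, times $\|(Cv-c)_+\|$. Hence $\mu$ exists and can be chosen independently of $b$.

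For a parameter $\gamma\ge1$, the subproblems at $w$ are

$$(P_i)\qquad \min_{\hat w_i\in W_i}\ \Big\|\gamma\Big(b-\sum_jM_jw_j\Big)-M_i(\hat w_i-w_i)\Big\|^2,\qquad i=1,\dots,l.$$

Wei's subproblems are those with $\gamma=1$. Put $F=\gamma(f-f^*)$ and $\Lambda=\gamma L$. Whichever solutions $\hat w_i$ are taken, the vector $\hat z=(M_i\hat w_i)_i$ is the projection of $z-\nabla F(z)$ onto $K$. We write $g(z)=z-\hat z$.

The steplengths are built from the constants

$$\rho=2.432,\quad T=\rho-1,\quad c=\rho-2,\quad \beta=1/\rho,\quad s=T-2\beta.$$

For $U>0$ define a random finite list $S(U)$ as follows. If $2U\Lambda\le1$, it is the single entry $U$. Otherwise put $\sigma=U/\rho$ and

$$S(U)=\begin{cases}\big(S(\sigma),\ c\sigma,\ S(\sigma)\big)&\text{with probability }9/10\quad\text{(branch I)},\\ \big(S(\sigma),\ S(\beta\sigma),\ s\sigma,\ S(\beta\sigma)\big)&\text{with probability }1/10\quad\text{(branch II)}.\end{cases} \tag{2.2}$$

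The branch and all the sublists are drawn independently. Branch I alone, with $\rho=1+\sqrt2$, is a recursion of silver type. Branch II is what permits a larger $\rho$.

**Algorithm R.** Take a feasible $w^0$. Let $\alpha_0,\alpha_1,\dots$ be the concatenation of independent copies of $S(10^{-3})$, each of which is called a *cycle*. For $k=0,1,\dots$:

(i) Solve $(P_1),\dots,(P_l)$ at $w^k$ to obtain $\hat w^k$.

(ii) Set $w^{k+1}=w^k+\alpha_k(\hat w^k-w^k)$.

Thus $z^{k+1}=z^k-\alpha_kg(z^k)$. Since $0<\alpha_k<1$, all iterates are feasible. For $\gamma=1$ and $L=l$, the law of the steplengths depends on $l$ only.

## 3. Convergence Results

We first count the steps in a cycle. We then estimate the progress that a cycle makes.

**Lemma 3.1.** *The entries of $S(U)$ are positive and sum to $U$. If $2U\Lambda\ge1$, there are at most $6(2U\Lambda)^{0.78}$ of them. A cycle has at most $\Lambda^{0.78}$ steps.*

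*Proof.* The first claim follows from $2+c=1+2\beta+s=\rho$. Let $j\ge0$ be the least integer with $2U\Lambda\le\rho^j$, and let $n_j$ be the largest possible length of the list. Then $n_0=1$, $n_1=4$, and

$$n_j\le\max\{2n_{j-1}+1,\ n_{j-1}+2n_{j-2}+1\}\qquad(j\ge2).$$

Hence $n_j\le3\cdot2^j-1$. Since $\rho^{0.78}>2$, we have $2^{j-1}\le(2U\Lambda)^{0.78}$ for $j\ge1$. The last claim follows from $\Lambda\ge1$ and $6\cdot500^{-0.78}<1$. ∎

Let $Q$ be the Hessian of $F$ on $H$, so that $0\preceq Q\preceq\Lambda I$. Define

$$\|v\|_Q^2=\langle v,Qv\rangle,\qquad [u,v]=\langle u,Qv\rangle-\langle u,v\rangle,\qquad [v]=[v,v].$$

The form $[\cdot,\cdot]$ is in general indefinite. The function

$$m_z(v)=F(z)+\langle\nabla F(z),v-z\rangle+\tfrac12\|v-z\|^2=F(v)-\tfrac12[v-z]$$

is $1$-strongly convex, and $\hat z$ minimizes it over $K$. Put

$$\Psi(z)=-m_z(\hat z),\qquad D(v,z)=\Psi(v)-\Psi(z)-[g(z),v-z].$$

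The function $-\Psi$ is the forward-backward envelope of [11].

**Lemma 3.2.** *For all $v,z\in H$,*

$$D(v,z)\ge\tfrac14\|g(v)-g(z)\|^2-\|v-z\|^2. \tag{3.1}$$

*Proof.* Strong convexity gives $m_v(\hat v)\le m_v(\hat z)-\frac12\|\hat v-\hat z\|^2$. Also

$$m_v(\hat z)-m_z(\hat z)=-[g(z),v-z]-\tfrac12[v-z].$$

With $\delta=g(v)-g(z)$, it follows that

$$D(v,z)\ge\tfrac12\|v-z-\delta\|^2+\tfrac12[v-z]\ge\tfrac12\|\delta\|^2-\langle\delta,v-z\rangle,$$

which implies (3.1). ∎

A *run* $\mathcal R$ is a finite sequence of steps $z^{j+1}=z^j-\alpha_jg(z^j)$ from a point $z$ to a point $z^+$. For a run put

$$U=\sum_j\alpha_j,\qquad p=\frac{z-z^+}{U},\qquad J=\sum_j\alpha_j\Big(\Psi(z^j)-\Psi(z^+)-\frac{\alpha_j}2[g(z^j)]\Big),$$

$$X=\frac{2J}{U^2}-[g(z^+)],\qquad D_{\mathcal R}(v)=\frac1U\sum_j\alpha_jD(v,z^j).$$

Since $2\sum_j\alpha_j[g(z^j),z^j-z^+]=U^2[p]+\sum_j\alpha_j^2[g(z^j)]$, we have

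$$D_{\mathcal R}(v)=\Psi(v)-\Psi(z^+)-[p,v-z^+]+\frac U2\Big([p]-\frac{2J}{U^2}\Big). \tag{3.2}$$

The algorithm follows one branch of (2.2), but the analysis follows both. Let $\mathcal R_0$ be a run of total steplength $\sigma$ ending at $\zeta_0$, and continue it in two ways.

- **I.** Take a step $c\sigma$, and then a run $\mathcal R_3$ of total steplength $\sigma$ ending at $\zeta_3$.
- **II.** Take a run $\mathcal R_1$ of total steplength $\beta\sigma$ ending at $\zeta_1$, a step $s\sigma$, and then a run $\mathcal R_2$ of total steplength $\beta\sigma$ ending at $\zeta_2$.

Write $U_i,p_i,J_i,X_i,D_i$ for the quantities belonging to $\mathcal R_i$, and put $g_i=g(\zeta_i)$. Let $X_{\rm I}$ and $X_{\rm II}$ belong to the two complete runs, each including $\mathcal R_0$. Finally put

$$u=\frac{cg_0+p_3}{T},\qquad o=g_0-u,\qquad a=p_1-u,\qquad h=g_1-u,\qquad e=p_2-u.$$

**Lemma 3.3.** *For any function $\Psi$, any map $g$ and any symmetric bilinear form $[\cdot,\cdot]$,*

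$$\rho^2(9X_{\rm I}+X_{\rm II})=10X_0+\kappa X_1+\rho^2X_2+9\rho^2X_3+\Delta/\sigma+\Phi. \tag{3.3}$$

*Here $\kappa=27/2$, $t=\beta+s$, $\omega=\rho^2-\beta^2$, and*

$$\begin{aligned}\Delta={}&\lambda_1D_2(\zeta_1)+\lambda_2D_2(\zeta_3)+\lambda_3D_1(\zeta_0)+\lambda_4D_1(\zeta_3)+\lambda_5D(\zeta_3,\zeta_1)\\&+\sum_{i=1}^2\frac{\nu_i}{T}\big(cD(\zeta_i,\zeta_0)+D_3(\zeta_i)\big)+\eta_1D_3(\zeta_0)+\eta_2D_3(\zeta_3)+\eta_3D(\zeta_3,\zeta_0),\\[4pt] \Phi={}&(10-9c^2\rho^2)[o]+(\kappa-\beta^2)[a]+(\kappa-s^2)[h]+\omega[e]\\&+\beta\lambda_5[a,h]+\beta\lambda_2[a,e]+2\rho\omega s[h,e].\end{aligned}$$

*The weights are the positive numbers of Table 1, and the coefficient matrix of $\Phi$ is positive definite.*

**Table 1.**

| Weight | Definition | Value, rounded |
|---|---|---|
| $\lambda_1$ | $2(\rho^2-1)/t$ | 9.63 |
| $\lambda_2$ | $2\rho\omega-\lambda_1$ | 18.32 |
| $\lambda_3$ | $2\rho(\kappa-\beta^2)-2\beta/T$ | 64.27 |
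| $\lambda_4$ | $2\beta/T$ | 0.57 |
| $\lambda_5$ | $2(\kappa+s(1+\beta))/t$ | 28.13 |
| $\nu_1$ | $2t-\lambda_1+\lambda_3+\lambda_4+\lambda_5$ | 85.39 |
| $\nu_2$ | $2\rho\omega-2(1+t)$ | 23.90 |
| $\nu_3$ | $\lambda_2+\lambda_4+\lambda_5$ | 47.03 |
| $\eta_1$ | $18\rho+2/T^2-(\nu_1+\nu_2-\nu_3)/T$ | 1.27 |
| $\eta_2$ | $18(\rho^2-\rho-1)-2/T^2-\nu_3/T$ | 10.87 |
| $\eta_3$ | $18+2/T^2-c\nu_3/T$ | 4.79 |

*Proof.* Translate so that $\zeta_0=0$ and $\Psi(\zeta_0)=0$. Dividing points, steplengths and values of $\Psi$ by $\sigma$ preserves each $X$ and divides each $D$ by $\sigma$. We may therefore take $\sigma=1$. Then $p_3=u-co$ and

$$\zeta_1=-\beta(u+a),\qquad \zeta_2=-Tu-\beta a-sh-\beta e,\qquad \zeta_3=-Tu.$$

Put $\psi_i=\Psi(\zeta_i)-[u,\zeta_i]$, $k_i=2J_i/U_i^2$ and $\epsilon_i=D_i(\zeta_i)$. By (3.2), $k_i=[p_i]-2\epsilon_i/U_i$.

Splitting the sum that defines $J$ gives

$$\rho^2X_{\rm I}=X_0+\rho^2X_3+Y_{\rm I},\qquad \rho^2X_{\rm II}=X_0+\rho^2X_2+Y_{\rm II},$$

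where

$$\begin{aligned}Y_{\rm I}&=(1-c^2)[g_0]-2T\Psi(\zeta_3)-(\rho^2-1)k_3,\\ Y_{\rm II}&=[g_0]+2t\Psi(\zeta_1)-2(1+t)\Psi(\zeta_2)+\beta^2k_1-s^2[g_1]-\omega k_2.\end{aligned}$$

*Branch I.* By (3.2) and the definition of $D$,

$$\begin{aligned}I_1&:=D_3(\zeta_0)=-\psi_3+cT[u,o]+\epsilon_3,\\ I_2&:=D_3(\zeta_3)=\epsilon_3,\\ I_3&:=D(\zeta_3,\zeta_0)=\psi_3+T[u,o].\end{aligned}$$

Since $T=1+c$, the same formulas give

$$\begin{gathered}T\psi_3=-I_1+I_2+cI_3,\qquad T^2[u,o]=I_1-I_2+I_3,\\ T\psi_i=cD(\zeta_i,\zeta_0)+D_3(\zeta_i)-I_1\qquad(i=1,2).\end{gathered} \tag{3.4}$$

When $Y_{\rm I}$ is expanded, the coefficient of $[u]$ vanishes, and

$$\begin{aligned}Y_{\rm I}&=(1-c^2\rho^2)[o]+2T^3[u,o]-2T\psi_3+2(\rho^2-1)\epsilon_3\\&=(1-c^2\rho^2)[o]+2\rho I_1+2(\rho^2-\rho-1)I_2+2I_3.\end{aligned} \tag{3.5}$$

*Branch II.* The coefficient of $[u]$ vanishes here too, and

$$\begin{aligned}Y_{\rm II}={}&[o]+2[u,o]+2t\psi_1-2(1+t)\psi_2-2\beta\epsilon_1+2\rho\omega\epsilon_2\\&+2\big[u,(1+\beta)(\beta a+sh)-(\rho^2-1)e\big]+\beta^2[a]-s^2[h]-\omega[e].\end{aligned}$$

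We also have

$$\begin{aligned}D_2(\zeta_1)&=\psi_1-\psi_2+\epsilon_2-[e,tu+sh+\beta e],\\ D_2(\zeta_3)&=\psi_3-\psi_2+\epsilon_2-[e,\beta a+sh+\beta e],\\ D_1(\zeta_0)&=-\psi_1+\epsilon_1-\beta[a,u+a],\\ D_1(\zeta_3)&=\psi_3-\psi_1+\epsilon_1+[a,tu-\beta a],\\ D(\zeta_3,\zeta_1)&=\psi_3-\psi_1+[h,tu-\beta a],\\ X_1&=2[u,a-h]+[a]-[h]-2\rho\epsilon_1.\end{aligned}$$

Subtract these six expressions from $Y_{\rm II}$ with the weights $\lambda_1,\dots,\lambda_5,\kappa$. The definitions of the $\lambda_i$ cancel $\epsilon_1,\epsilon_2,[u,a],[u,h]$ and $[u,e]$. What remains is

$$\Phi-9(1-c^2\rho^2)[o]+2[u,o]+\nu_1\psi_1+\nu_2\psi_2-\nu_3\psi_3.$$

Substituting (3.4) and adding nine times (3.5) proves (3.3).

For positive definiteness, note that $10-9c^2\rho^2>0.06$. For scalar arguments the rest of $\Phi$ is, with rounded coefficients,

$$13.331a^2+13.128h^2+5.746e^2+11.569ah+7.532ae+17.037he.$$

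Minimizing over $e$ leaves $C_1a^2+C_2ah+C_3h^2$ with $C_1>10$, $|C_2|<0.5$ and $C_3>0.4$. This form is positive definite. ∎

The terms $\Delta$ and $\Phi$ can be negative in our setting. The next lemma shows that the resulting errors do not build up through the recursion.

**Lemma 3.4.** *Let $0<U\le10^{-3}$. From any starting point in $K$, the run with steplengths $S(U)$ satisfies*

$$\mathbb E\big(X+21U\|g(z^+)\|^2\big)\ge0. \tag{3.6}$$

*Proof.* We use induction on the depth of (2.2). If $2U\Lambda\le1$, the run is one step. With $\delta=g(z)-g(z^+)$ we have $X=2D(z,z^+)/U-[\delta]$. By (3.1) and $\|g(z)\|^2\le2\|g(z^+)\|^2+2\|\delta\|^2$,

$$X\ge\Big(\frac1{2U}-\Lambda+1-4U\Big)\|\delta\|^2-4U\|g(z^+)\|^2\ge-4U\|g(z^+)\|^2.$$

Otherwise $\sigma=U/\rho<1/2000$. Construct $\mathcal R_0,\dots,\mathcal R_3$ from independent lists as in (2.2). Multiplied by $10\rho^2$, the claim is that

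$$G=\rho^2(9X_{\rm I}+X_{\rm II})+21\rho^3\sigma\big(9\|g_3\|^2+\|g_2\|^2\big)$$

has nonnegative expectation. Define $\Theta\ge0$ by

$$\Theta^2=\sum_{i=1}^3\Big(\|g_i-g_0\|^2+\frac1{U_i}\sum_{j\in\mathcal R_i}\alpha_j\|g(z^j)-g_0\|^2\Big).$$

We bound the three parts of (3.3) in turn.

*The term $\Phi$.* Each $\|p_i-g_0\|$, $1\le i\le3$, is at most $\Theta$. Hence $o,a,h,e$ have norms at most $2\Theta$. The contribution of $Q$ to $\Phi$ is nonnegative by Lemma 3.3, and the coefficients of $\Phi$ are positive with sum less than $70$. Thus

$$\Phi\ge-280\,\Theta^2. \tag{3.7}$$

*The term $\Delta$.* A point reached from $\zeta_0$ after total steplength $\tau\le T\sigma$, on either branch, lies within $T\sigma\Theta$ of $\zeta_0-\tau g_0$. The squared distance between two such points is therefore at most

$$T^2\sigma^2(\|g_0\|+2\Theta)^2\le\sigma^2\big(4.2\|g_0\|^2+17\Theta^2\big).$$

Apply (3.1) to every term of $\Delta$. The weights in $\Delta$ sum to less than $250$. The three terms $D(\zeta_i,\zeta_0)$ and the term $D_2(\zeta_1)$ have weights above $3$, and $D_1(\zeta_0),D_3(\zeta_0)$ have weights above $1$. On $\mathcal R_2$ use

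$$\|g(z^j)-g_0\|^2\le2\|g(z^j)-g_1\|^2+2\|g_1-g_0\|^2.$$

Then the weighted squared differences of $g$ in these six terms sum to at least $\Theta^2$. Hence

$$\Delta/\sigma\ge\frac{\Theta^2}{4\sigma}-\sigma\big(1050\|g_0\|^2+4250\,\Theta^2\big). \tag{3.8}$$

*The terms $X_i$.* The list used in each $\mathcal R_i$ is independent of that run's starting point. The induction hypothesis, applied conditionally, bounds the expected contribution of the $X_i$ to (3.3) from below by

$$-21\sigma\,\mathbb E\big(10\|g_0\|^2+\kappa\beta\|g_1\|^2+\rho\|g_2\|^2+9\rho^2\|g_3\|^2\big).$$

The four weights in parentheses sum to less than $72$, whereas $143.8<10\rho^3<144$. Moreover,

$$0.9\|g_0\|^2-9\Theta^2\le\|g_i\|^2\le1.1\|g_0\|^2+11\Theta^2.$$

So these terms, together with the last term of $G$, contribute at least $21\sigma\,\mathbb E(50\|g_0\|^2-2100\,\Theta^2)$.

On adding (3.7) and (3.8), the terms in $\|g_0\|^2$ cancel and we obtain

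$$\mathbb EG\ge\Big(\frac1{4\sigma}-280-48350\,\sigma\Big)\mathbb E\Theta^2\ge0.\qquad∎$$

For $z^*\in Z^*$ write $F=F_1+F_2$, where

$$F_1(z)=\langle\nabla F(z^*),z-z^*\rangle,\qquad F_2(z)=\tfrac12\|z-z^*\|_Q^2.$$

Neither function depends on the choice of $z^*$, and both are nonnegative on $K$. By (2.1),

$$\gamma\mu\operatorname{dist}(z,Z^*)^2\le2F_2(z)\qquad(z\in K). \tag{3.9}$$

**Lemma 3.5.** *Suppose $1\le\gamma\le1/\mu$. Put $\theta=\gamma\mu/(4\cdot10^6)$ and $V=F_1+(1+\theta)F_2$. A cycle from $z\in K$ to $z^+$, with $\Omega=\sum_j\alpha_j\|g(z^j)\|^2$, satisfies*

$$\mathbb E\big(V(z^+)+\Omega/4\big)\le V(z)/(1+\theta). \tag{3.10}$$

*Proof.* Put $U=10^{-3}$ and $g^+=g(z^+)$, and let $z^*$ be the solution nearest to $z^+$. We have $\Psi=-F+\langle\nabla F,g\rangle-\frac12\|g\|^2$. Expanding the quadratic $F$ along each step therefore gives

$$F(z)-F(z^+)=J+\frac12\sum_j\alpha_j(1-\alpha_j)\|g(z^j)\|^2+\sum_j\alpha_j\big(F(z^j)+\Psi(z^+)\big). \tag{3.11}$$

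For $v\in K$, strong convexity of $m_{z^+}$ yields

$$-\Psi(z^+)\le F(v)+\tfrac12\|v-z^+\|^2-\tfrac12\|v-z^++g^+\|^2=F(v)-\langle g^+,v-z^+\rangle-\tfrac12\|g^+\|^2.$$

Take $v=(1-\tau)z^j+\tau z^*$ with $\tau=U\gamma\mu$. Use $F(v)\le(1-\tau)F(z^j)$, $\|z^j-z^+\|^2\le U\Omega$, Young's inequality and (3.9). This gives

$$F(z^j)+\Psi(z^+)\ge\tau F(z^j)+\tfrac14\|g^+\|^2-2U\Omega-4U^2\gamma\mu F_2(z^+). \tag{3.12}$$

As $F_1$ is affine and nonnegative on $K$, we have $F_1(z^{j+1})\ge(1-\alpha_j)F_1(z^j)$. Hence $F(z^j)\ge(1-U)F_1(z)$. By Lemma 3.4,

$$\mathbb EJ\ge\mathbb E\big(\tfrac12U^2\|g^+\|_Q^2-U^2\|g^+\|^2\big).$$

Inserting these estimates and (3.12) in (3.11), we get

$$\begin{aligned}F(z)-\mathbb EF(z^+)\ge\mathbb E\Big(&\frac\Omega4+\frac{U^2}2\big(\|g^+\|_Q^2+\|g^+\|^2\big)\\&+U^2\gamma\mu\big((1-U)F_1(z)-4UF_2(z^+)\big)\Big).\end{aligned} \tag{3.13}$$

Let $\xi=z^+-z^*$. The variational inequalities for $z^*$ and for the projection $z^+-g^+$ add up to $\langle Q\xi-g^+,\xi-g^+\rangle\le0$. Thus

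$$\|\xi\|_Q^2\le\|\xi\|_Q\|g^+\|_Q+\|\xi\|\|g^+\|.$$

By (3.9), $\|\xi\|_Q\le\|g^+\|_Q+\|g^+\|/\sqrt{\gamma\mu}$. Since $\gamma\mu\le1$, it follows that

$$\gamma\mu F_2(z^+)\le\|g^+\|_Q^2+\|g^+\|^2.$$

The right side of (3.13) is therefore at least $\mathbb E\big(\Omega/4+\theta F_1(z)+\theta F_2(z^+)\big)$. Consequently

$$\mathbb E\big(V(z^+)+\Omega/4\big)\le(1-\theta)F_1(z)+F_2(z)\le V(z)/(1+\theta).\qquad∎$$

**Theorem 3.6.** *Let $A,B,b$ be arbitrary, let $L,\mu$ satisfy (2.1), and let $1\le\gamma\le1/\mu$. Run Algorithm R from any feasible point, and let $k_n$ be the number of iterations in the first $n$ cycles.*

*(a) We have $k_n\le n(\gamma L)^{0.78}$ and, with $\theta=\gamma\mu/(4\cdot10^6)$,*

$$\mathbb E\,r(w^{k_n})-f^*\le2(1+\theta)^{-n}\big(r(w^0)-f^*\big). \tag{3.14}$$

*In particular, with Wei's subproblems ($\gamma=1$) and $L=l$, the expected error is reduced by a factor $\varepsilon\in(0,1)$ at the end of a cycle after*

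$$O\big(l^{0.78}\mu^{-1}\log(2/\varepsilon)\big)$$

*iterations. The implied constant is absolute.*

*(b) With probability one, $\sum_k\|z^{k+1}-z^k\|<\infty$, the sequence $z^k$ converges to a point of $Z^*$, $M_i(\hat w_i^k-w_i^k)\to0$ for every $i$, and every accumulation point of $w^k$ solves (1.1).*

*(c) If each $\hat w_i^k$ is the solution of $(P_i)$ nearest to $w_i^k$, then with probability one $w^k$ converges to a solution of (1.1).*

*Proof.* Part (a) follows from Lemmas 3.1 and 3.5, because $F\le V\le2F$ on $K$.

Let $\Omega_n$ be the value of $\Omega$ in cycle $n$. The path of $z^k$ in that cycle has length at most $\sqrt{\Omega_n}$. By (3.10), $\mathbb E\Omega_n\le4(1+\theta)^{-n}V(z^0)$. The total length thus has finite expectation, so $z^k$ converges almost surely. The limit is optimal by (3.14) and Fatou's lemma.

The map $g$ is continuous and vanishes on $Z^*$, so $g(z^k)\to0$. Since $r(w^k)=f(z^k)\to f^*$, accumulation points of $w^k$ are optimal. This proves (b).

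For (c), apply Hoffman's theorem to $\{v\in W_i:M_iv=\hat z_i^k\}$. It gives $\|\hat w_i^k-w_i^k\|\le C\|\hat z_i^k-z_i^k\|$ with $C$ independent of $k$. So the path of $w^k$ also has finite length. ∎

For comparison we record what constant steplengths can do. Part (a) below is a standard error bound argument in the manner of [10], and it covers the whole range of steplengths in [14].

**Proposition 3.7.** *Let $\gamma=1$ and $\alpha_k=\alpha\in(0,1]$ for all $k$.*

*(a) If $\alpha<2/L$, then $F(z^{k+1})\le\big(1-\alpha\mu(2-\alpha L)/8\big)F(z^k)$.*

*(b) For every $l\ge2$ there are a problem with $\mu=1/2$ and a starting point from which every $\alpha$ needs at least $(l/4)\ln(1/(2\varepsilon))$ iterations to reduce the error by a factor $\varepsilon$.*

*Proof.* (a) Put $q=\langle\nabla F(z),g(z)\rangle$. The projection inequality gives $\|g(z)\|^2\le q$, so one step lowers $F$ by at least $\alpha(1-\alpha L/2)q$. Let $z^*$ be the solution nearest to $z$, and let $v=z+\frac\mu2(z^*-z)$. Convexity and (3.9) give

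$$q\ge F(z)-m_z(\hat z)\ge F(z)-F(v)-\tfrac12\|v-z\|^2\ge\tfrac\mu4F(z).$$

(b) Take $b=0$ and $l$ free scalar blocks whose columns are unit vectors with pairwise inner products $1/2$. Then $z^{k+1}=(I-\alpha Q)z^k$, and $Q$ has the eigenvalues $1/2$ and $(l+1)/2$. For one of them, $|1-\alpha\lambda|\ge l/(l+2)$. If the initial objective error is split equally between the two eigenspaces, then

$$F(z^k)\ge\tfrac12(1+2/l)^{-2k}F(z^0)\ge\tfrac12e^{-4k/l}F(z^0).\qquad∎$$

## 4. Modification of the Algorithm and Applications

If a valid $\mu$ is known, the residual in $(P_i)$ can be multiplied by the fixed factor $\gamma=1/\mu$. The subproblems keep their matrices and constraints, and Theorem 3.6 gives the following.

**Theorem 4.1.** *With $\gamma=1/\mu$, Algorithm R reduces the expected objective error of (1.1) by a factor $\varepsilon\in(0,1)$ at the end of a cycle after*

$$O\big((L/\mu)^{0.78}\log(2/\varepsilon)\big)$$

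*iterations, with an absolute implied constant. Conclusions (b) and (c) of Theorem 3.6 hold as well.*

The projected silver method of [5] solves subproblems of the same kind. With restarts, its bound is $O\big((L/\mu)^{0.7864\ldots}\log(2/\varepsilon)\big)$.

Lemma 3.3 is purely algebraic, so it also applies to gradient descent.

**Theorem 4.2.** *Let $\Psi:\mathbb R^d\to\mathbb R$ be convex, with a $\Lambda$-Lipschitz gradient and a minimizer $z^*$. For an integer $N\ge6$, define $U$ by $2U\Lambda=(N/6)^{1/0.78}$. Gradient descent from $z$ with the steplengths $S(U)$ takes at most $N$ steps, and its last iterate $z^+$ satisfies*

$$\mathbb E\,\Psi(z^+)-\Psi(z^*)\le\frac{10\,\Lambda\|z-z^*\|^2}{N^{1.282}}.$$

*Proof.* The number of steps is bounded in Lemma 3.1. Take $g=\nabla\Psi$ and let $[\cdot,\cdot]$ be the Euclidean inner product. The standard inequality

$$D(v,z)\ge\frac1{2\Lambda}\|g(v)-g(z)\|^2$$

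replaces (3.1). A single step $\alpha\le1/\Lambda$ then has $X=2D(z,z^+)/\alpha-\|g(z)-g(z^+)\|^2\ge0$. In (3.3), both $\Delta$ and $\Phi$ are now nonnegative. Induction gives $\mathbb EX\ge0$, and hence $\mathbb EJ\ge0$, for every $U>0$.

By (3.2),

$$0\le UD_{\mathcal R}(z^*)=U\big(\Psi(z^*)-\Psi(z^+)\big)+\tfrac12\|z-z^*\|^2-\tfrac12\|z^+-z^*\|^2-J.$$

The expected error is therefore at most $\|z-z^*\|^2/(2U)$. The claim follows from $1/0.78>1.282$ and $6^{1.282}<10$. ∎

The constants in Section 3 were chosen to keep the estimates short. They make the bound of Theorem 3.6 better than that of Proposition 3.7 only for extremely large $L$, so we claim no practical speedup and report no numerical tests. We do not know the best exponent attainable with random steplengths.
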